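# A Short Convergence Proof for Rate-Optimal Contextual Ranking and Selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

Contextual ranking and selection (CR&S) divides a simulation budget among designs and contexts in order to find the best design under every context. Du, Gao and Chen proposed a sequential algorithm for this problem, and their main theorem states that its sampling proportions satisfy the rate-optimality conditions in the limit. We give a short, self-contained proof. The key observation is that the algorithm samples an apparently non-best design only when its share of the budget is at most the share that would be optimal for the current estimates. The proof allows unknown variances, non-normal samples and ties among non-best designs. It also improves the almost sure error bound to $O(\sqrt{\log\log n/n})$, where $n$ is the number of replications.

**Keywords:** simulation optimization, contextual ranking and selection, OCBA, almost sure convergence, convergence rate.

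## 1 Introduction

Simulation is often the only practical way to compare designs of a stochastic system, and each replication can be expensive. Ranking and selection (R&S) studies how to distribute replications so that the best design is identified reliably. In applications such as personalized treatment, the best design also depends on a context, and the budget must then be shared among all design-context pairs.

Du et al. (2022) treated this problem by optimal computing budget allocation (OCBA). They characterized the allocation that maximizes the decay rate of the probability of false selection by a system of balance equations. Their CR&S Algorithm never solves this system. It takes one replication at a time, guided by the equations that appear to be violated. Their main result, Theorem 4, states that all the equations hold in the limit almost surely. Its proof bounds how many replications one pair can receive between two visits to another, and takes fifteen lemmas and about forty pages.

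This paper makes three contributions. First, we prove the theorem from three short lemmas. We compare the current allocation with the allocation that is optimal for the current estimates. The comparison is an exact inequality about a single iteration, so we need no bounds on the gaps between visits, on the increments of the estimators, or on the limiting ratios of sample sizes.

Second, we prove consistency in one step for all contexts. The argument needs only finite variances and covers non-best designs with equal means.

Last, the same proof shows that the allocation converges at the iterated-logarithm rate of the parameter estimates. This improves the rates stated by Du et al. (2022).

## 2 Related Literature

Two streams of work bear on our proof. The first studies algorithms that balance the optimality conditions of Glynn and Juneja (2004), which refine the OCBA rule of Chen et al. (2000). Chen and Ryzhov (2019) proved convergence for such an algorithm with known variances, and Du et al. (2022) extended their counting technique to contexts and estimated variances. Chen and Ryzhov (2023) considered general sampling distributions. With one context and known variances, the CR&S Algorithm reduces to a procedure of Gao et al. (2017), which Li and Gao (2022) analyzed through convergent subsequences. Bandyopadhyay et al. (2024) studied a similar rule with forced exploration by showing that it stays close to a system of fluid differential equations.

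The second stream derives convergence from the principle that an over-sampled alternative stops being sampled. Russo (2020), Qin et al. (2017) and Jourdan et al. (2022) used it for top-two algorithms that give the best arm a prescribed share of the budget. You et al. (2023) and Qin and Russo (2024) treated randomized rules that learn this share, combining the principle with an asymptotic form of the balance condition. Their arguments are the closest in spirit to ours.

We borrow this principle, together with the standard last-visit argument that turns it into a limit theorem (see, e.g., Baldi Antognini and Zagoraiou 2015). The plug-in optimal allocation, and its construction from a scalar equation, are familiar from Garivier and Kaufmann (2016). What we add is the exact comparison in Lemma 1, which uses only the sign of the balance condition at the current iteration, and the consistency argument in Lemmas 2 and 3. Tied non-best means are a recognized difficulty for rules without forced exploration; see Nguyen and Dam (2026).

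Section 3 sets up the model, Section 4 describes the optimal allocation, and Section 5 states the algorithm and the convergence theorem. Section 6 concludes. Complete proofs are in Appendices A and B.

## 3 Preliminaries

There are $k\ge2$ designs and $m\ge1$ contexts. Let $\mathcal A$ be the set of the $km$ design-context pairs. Pair $a$ produces samples $Y_{a,1},Y_{a,2},\dots$ with mean $y_a$ and variance $\sigma_a^2$, and smaller means are better. The error of the mean of its first $t$ samples is
$$e_a(t)=\frac1t\sum_{l=1}^t (Y_{a,l}-y_a).$$

**ASSUMPTION 1.** Each context $j$ has exactly one pair $b_j$ with the smallest mean.

**ASSUMPTION 2.** All samples are independent, and those of a given pair are identically distributed.

**ASSUMPTION 3.** $0<\sigma_a^2<\infty$ for every $a\in\mathcal A$.

The first two assumptions describe the model of Du et al. (2022). The third is weaker than theirs, which requires nondegenerate distributions with finite moment generating functions.

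Write $\mathcal C_j$ for the set of non-best pairs of context $j$, and let $\mathcal C=\bigcup_j\mathcal C_j$. For $a\in\mathcal C_j$, put $\delta_a=(y_a-y_{b_j})^2$. Let $\theta=(y_a,\sigma_a^2)_{a\in\mathcal A}$, and let $\Theta$ be the open set of parameter vectors with positive variances and a unique best pair in each context. An *allocation* is a vector $\alpha=(\alpha_a)_{a\in\mathcal A}$ of positive numbers with sum one. We use the maximum norm throughout.

Besides the strong law of large numbers, the central limit theorem and Kolmogorov's zero-one law, we use two classical facts. If $e(t)$ is the average of the first $t$ terms of an i.i.d. sequence with mean zero and variance $\sigma^2<\infty$, then
$$\mathbb E\Big[\sup_{s\ge u}e(s)^2\Big]\le \frac{4\sigma^2}{u}\quad\text{for all }u>0, \tag{1}$$
$$e(t)=O\big(\sqrt{\log\log t/t}\big)\quad\text{almost surely}. \tag{2}$$
The first is Doob's $L^2$ inequality for the reverse martingale $e(t)$ (Durrett 2019, Chapter 4). The second follows from the law of the iterated logarithm (Hartman and Wintner 1941) and is needed only for the error bound.

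## 4 Rate-Optimal Budget Allocation Rule

For a positive vector $\alpha$, a context $j$ and $a\in\mathcal C_j$, define
$$\mathcal U_j(\alpha)=\frac{\alpha_{b_j}^2}{\sigma_{b_j}^2}-\sum_{c\in\mathcal C_j}\frac{\alpha_c^2}{\sigma_c^2},
\qquad
\mathcal V_a(\alpha)=\frac{\delta_a}{\sigma_{b_j}^2/\alpha_{b_j}+\sigma_a^2/\alpha_a}.$$
With normal samples and a fixed allocation, the probability of false selection decays at the exponential rate $\frac12\min_{a\in\mathcal C}\mathcal V_a(\alpha)$. The optimality conditions of Du et al. (2022) are
$$\mathcal U_j(\alpha)=0\quad(j=1,\dots,m),\qquad \mathcal V_a(\alpha)=\mathcal V_{a'}(\alpha)\quad(a,a'\in\mathcal C). \tag{3}$$

**THEOREM 1.** *For every $\theta\in\Theta$, exactly one allocation $\alpha^*=\alpha^*(\theta)$ satisfies (3). It maximizes $\min_{a\in\mathcal C}\mathcal V_a(\alpha)$ over all allocations, and it is a continuously differentiable function of $\theta$.*

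These facts are essentially known. Appendix A proves them directly, so that our argument depends on no earlier result about R&S.

## 5 Selection Algorithm and its Convergence

We measure time by the total number $n$ of replications taken. Let $N_a(n)$ be the number given to pair $a$, and let $\hat\alpha_a(n)=N_a(n)/n$. The current sample means $\bar Y_a$ and sample variances $\hat\sigma_a^2$ form the vector $\hat\theta(n)$.

**CR&S Algorithm** (Du et al. 2022)

1. Take $n_0\ge2$ replications of every pair.
2. At each time $n=kmn_0,\ kmn_0+1,\dots$, do the following.

   a. In each context $j$, find a pair $\hat b_j$ with the smallest sample mean. Compute $\hat{\mathcal U}_j$ and $\hat{\mathcal V}_a$ from the formulas of Section 4, using $\hat b_j$, $\hat\theta(n)$ and $\hat\alpha(n)$.

   b. Among the estimated non-best pairs of all contexts, find a pair $a$ minimizing $\hat{\mathcal V}_a$. Let $j$ be its context.

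   c. Sample $\hat b_j$ once if $\hat{\mathcal U}_j<0$, and sample $a$ once otherwise.

Ties may be broken in any way. The budget only determines when the loop stops, so we let it run forever.

The algorithm divides by the sample variances, so it is defined only on the event that their initial values are positive. All later values are then positive too. This event has probability one for normal samples, and for any continuous distributions. For distributions with atoms, almost sure statements about the algorithm refer to this event.

**THEOREM 2.** *Under Assumptions 1–3, the CR&S Algorithm satisfies $\hat\alpha(n)\to\alpha^*$ almost surely. In particular, almost surely,*
$$\mathcal U_j(\hat\alpha(n))\to0\quad(j=1,\dots,m),\qquad
\mathcal V_a(\hat\alpha(n))-\mathcal V_{a'}(\hat\alpha(n))\to0\quad(a,a'\in\mathcal C). \tag{4}$$
*If the samples have finite fourth moments, then $\|\hat\alpha(n)-\alpha^*\|$ and all the quantities in (4) are almost surely $O(\sqrt{\log\log n/n})$.*

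The limits in (4) are Theorem 4 of Du et al. (2022). The first is their (18). The second is their (19) when $a$ and $a'$ share a context, and their (20) in general.

**REMARK 1.** Remark 2 of Du et al. (2022) gives errors of order $\sqrt{\log\log n}/n^{\kappa-1/2}$ for certain $\kappa\in[3/4,1)$. Their assumptions imply finite fourth moments, so Theorem 2 gives the endpoint $\kappa=1$.

**REMARK 2.** Assumption 1 allows two non-best designs to have the same mean. Until consistency is proved, one of them could be the estimated best. Sampling both infinitely often then does not force $n\hat{\mathcal V}_a$ to diverge, because their estimated gap tends to zero. The proof of Lemma 3 in Du et al. (2022) does not discuss this case. Our Lemma 2 is needed only for it: if the means within each context are distinct, the strong law can take its place.

## 6 Conclusions and Discussion

Although the CR&S Algorithm never computes the optimal allocation for its current estimates, that allocation limits its choices. A non-best pair is sampled only when it is at or below its target share. A best pair is sampled only when, relative to these targets, it lags behind some non-best pair. Since the shares sum to one, these upper bounds force convergence.

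Like the theorem it reproves, Theorem 2 concerns sampling proportions. Their convergence does not imply that an adaptive algorithm's probability of false selection decays at the optimal static rate; see Wu and Zhou (2018) and Li and Wan (2026).

## A Proof of Theorem 1

Fix a context $j$ and write $b=b_j$. A positive vector $w$ with $w_b=x$ satisfies $\mathcal V_a(w)=1$ for all $a\in\mathcal C_j$ if and only if
$$x>\frac{\sigma_b^2}{\min_{a\in\mathcal C_j}\delta_a}
\qquad\text{and}\qquad
w_a=\frac{\sigma_a^2}{\delta_a-\sigma_b^2/x}\quad(a\in\mathcal C_j).$$
Each $w_a$ decreases in $x$. On this interval, $\mathcal U_j(w)$ therefore has a positive derivative in $x$, and it runs from $-\infty$ to $+\infty$. It has a unique zero, which is continuously differentiable in $\theta$ by the implicit function theorem, since $b_j$ is locally constant on $\Theta$.

Doing this in every context gives the unique positive vector $w$ with all $\mathcal U_j(w)=0$ and all $\mathcal V_a(w)=1$. Put $W=\sum_{a\in\mathcal A}w_a$. The functions $\mathcal U_j$ and $\mathcal V_a$ are homogeneous of degrees two and one. Hence $\alpha^*=w/W$ is the only allocation satisfying (3), it is continuously differentiable in $\theta$, and $\mathcal V_a(\alpha^*)=1/W$.

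Now let $\alpha$ be any allocation and let $z=\min_{a\in\mathcal C}\mathcal V_a(\alpha)$. For $a\in\mathcal C_j$,
$$z\left(\frac{\sigma_{b_j}^2}{\alpha_{b_j}}+\frac{\sigma_a^2}{\alpha_a}\right)\le\delta_a=\frac{\sigma_{b_j}^2}{w_{b_j}}+\frac{\sigma_a^2}{w_a}.$$
Multiply by $w_a^2/\sigma_a^2$, sum over $a\in\mathcal C_j$ and over $j$, and use $\mathcal U_j(w)=0$. This gives $z\sum_{a\in\mathcal A}w_a^2/\alpha_a\le W$. The sum is at least $W^2$ by the Cauchy–Schwarz inequality, so $z\le1/W$. $\square$

## B Proof of Theorem 2

Lemma 1 is the deterministic comparison. Lemmas 2 and 3 show that every pair is sampled infinitely often.

**LEMMA 1.** *Let $\theta\in\Theta$, let $\alpha$ be an allocation, and put $\rho_a=\alpha_a/\alpha_a^*(\theta)$ for $a\in\mathcal A$.*

*(i) If $\mathcal U_j(\alpha)<0$, then $\rho_{b_j}<\max_{c\in\mathcal C_j}\rho_c$.*

*(ii) If $\mathcal U_j(\alpha)\ge0$ and $a\in\mathcal C_j$ minimizes $\mathcal V_a(\alpha)$ over $\mathcal C$, then $\rho_a\le1$.*

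**Proof.** Write $b=b_j$. Since $\mathcal U_j(\alpha^*)=0$,
$$\mathcal U_j(\alpha)=\sum_{c\in\mathcal C_j}\Big(\frac{\alpha_c^*}{\sigma_c}\Big)^2\big(\rho_b^2-\rho_c^2\big). \tag{5}$$
This proves (i).

For $c\in\mathcal C_j$, the ratio $H_c=\mathcal V_c(\alpha)/\mathcal V_c(\alpha^*)$ is the weighted harmonic mean of $\rho_b$ and $\rho_c$, with positive weights proportional to $\sigma_b^2/\alpha_b^*$ and $\sigma_c^2/\alpha_c^*$. By Theorem 1, every denominator $\mathcal V_c(\alpha^*)$ equals the optimal max-min value. Under the hypotheses of (ii), we thus have $H_a\le1$ and $H_a\le H_c$ for all $c\in\mathcal C_j$.

By (5), some $c\in\mathcal C_j$ has $\rho_c\le\rho_b$, so $H_a\le H_c\le\rho_b$. Since $H_a$ is a mean of $\rho_a$ and $\rho_b$ with positive weights, this forces $\rho_a\le H_a\le1$. $\square$

**LEMMA 2.** *For a pair $a$ and a positive integer $L$, let*
$$M_t=\sqrt t\,\max_{c\ne a}\,\sup_{s\ge t/L}|e_c(s)|,\qquad D_t=\sqrt t\,e_a(t)-M_t.$$
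*Then $\limsup_{t\to\infty}D_t=\infty$ almost surely.*

**Proof.** By (1), $\mathbb E[M_t^2]\le4L\sum_c\sigma_c^2$. Hence there is a constant $K_0$ with $\mathbb P(M_t\le K_0)\ge1/2$ for all $t$. As $M_t$ is independent of $e_a(t)$, the central limit theorem gives, for every $K$,
$$\mathbb P\Big(\limsup_t D_t\ge K\Big)\ge\limsup_t\mathbb P(D_t\ge K)\ge\tfrac12\lim_t\mathbb P\big(\sqrt t\,e_a(t)\ge K+K_0\big)>0.$$
Altering finitely many samples changes each $e_c(s)$ by $O(1/s)$, and so changes $D_t$ by $O(1/\sqrt t)$. The event on the left is therefore a tail event, and it has probability one. Take $K=1,2,\dots$ to finish. $\square$

**LEMMA 3.** *Almost surely, $N_p(n)\to\infty$ for every $p\in\mathcal A$.*

**Proof.** Fix a sample path on which the strong law holds for the sample mean and sample variance of each sequence $(Y_{a,l})_{l\ge1}$, and on which Lemma 2 holds for all $a$ and $L$. The sample variances of each sequence are positive and have a positive limit. So there is an integer $B\ge k$ such that, at all times, every sample variance lies in $[1/B,B]$ and every squared difference of sample means is at most $B$. Put $L=B^2$.

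Among the pairs sampled infinitely often, let $a$ have the largest true mean. For $t\ge n_0$, consider the time $n$ at which $N_a=t$ and $a$ is sampled again. All estimates and counts below refer to this time. Choose another pair $c$ in the context $j$ of $a$ as follows.

- If $a\ne\hat b_j$, take $c=\hat b_j$. Here $\hat{\mathcal U}_j\ge0$, so $N_c^2/\hat\sigma_c^2\ge t^2/\hat\sigma_a^2$.
- If $a=\hat b_j$, then $\hat{\mathcal U}_j<0$, so we can take $c\ne a$ with $kN_c^2/\hat\sigma_c^2\ge t^2/\hat\sigma_a^2$.

In both cases $N_c\ge t/L$. For large $t$, this exceeds the final count of every pair that is sampled only finitely often. Then $c$ is sampled infinitely often, so $y_c\le y_a$ and
$$\sqrt t\,(\bar Y_a-\bar Y_c)\ge\sqrt t\,\big(e_a(t)-e_c(N_c)\big)\ge D_t.$$

Suppose also that $D_t>0$. Then $a$ is not the estimated best, so $c=\hat b_j$ and $a$ is the minimizer in Step 2b. Any pair $p$ enters some index $\hat{\mathcal V}_d$, either as $d$ itself or as the estimated best of its context, and that index satisfies $n\hat{\mathcal V}_d\le BN_p/\hat\sigma_p^2\le B^2N_p$. Therefore
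$$B^2N_p\ \ge\ n\hat{\mathcal V}_a=\frac{(\bar Y_a-\bar Y_c)^2}{\hat\sigma_c^2/N_c+\hat\sigma_a^2/t}\ \ge\ \frac{D_t^2}{B(L+1)}.$$
Since $\limsup_t D_t=\infty$, the nondecreasing sequence $N_p(n)$ is unbounded. $\square$

**Proof of Theorem 2.** By Lemma 3 and the strong law, $\hat\theta(n)\to\theta$ almost surely. Fix such a path; constants below may depend on it. From some time $n_1$ on, $\hat\theta(n)\in\Theta$ and $\hat b_j=b_j$ for all $j$. For $n\ge n_1$, define
$$\beta(n)=\alpha^*(\hat\theta(n)),\qquad E(n)=1+\max_{n_1\le s\le n}s\,\|\beta(s)-\alpha^*\|.$$
By Theorem 1, $\beta(n)\to\alpha^*$. The sequence $E(n)$ is thus nondecreasing and $o(n)$.

Apply Lemma 1 with the parameter $\hat\theta(s)$ and the allocation $\hat\alpha(s)$. For $s\ge n_1$, it gives
$$a\in\mathcal C\text{ is sampled at time }s\quad\Longrightarrow\quad N_a(s)\le s\beta_a(s), \tag{6}$$
$$b_j\text{ is sampled at time }s\quad\Longrightarrow\quad N_{b_j}(s)\le\beta_{b_j}(s)\max_{c\in\mathcal C_j}\frac{N_c(s)}{\beta_c(s)}. \tag{7}$$

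We claim that every pair $a$ satisfies
$$N_a(n)\le n\alpha_a^*+O(E(n)). \tag{8}$$
It suffices to check this at the times when $a$ is sampled. Indeed, if $s$ is the last such time in $[n_1,n)$, then $N_a(n)=N_a(s)+1$ and $E(s)\le E(n)$. If there is no such time, then $N_a(n)\le n_1$.

For $a\in\mathcal C$, the claim now follows from (6), because $s\beta_a(s)\le s\alpha_a^*+E(s)$. Consequently $N_c(s)\le s\beta_c(s)+O(E(s))$ for all $c\in\mathcal C$ and all $s\ge n_1$. The ratios $\beta_{b_j}(s)/\beta_c(s)$ are bounded, so whenever $b_j$ is sampled, (7) gives
$$N_{b_j}(s)\le s\beta_{b_j}(s)+O(E(s))\le s\alpha_{b_j}^*+O(E(s)).$$
This proves (8) for all pairs.

The differences $N_a(n)-n\alpha_a^*$ sum to zero, so (8) also bounds each of them from below. Hence
$$\|\hat\alpha(n)-\alpha^*\|=O(E(n)/n)\to0. \tag{9}$$
The limits (4) follow from (3) by continuity.

Finally, suppose that the fourth moments are finite. Apply (2) to the sequences $Y_{a,l}-y_a$ and $(Y_{a,l}-y_a)^2-\sigma_a^2$. Since $N_a(n)/n\to\alpha_a^*>0$, we obtain $\|\hat\theta(n)-\theta\|=O(\sqrt{\log\log n/n})$ almost surely. By the differentiability in Theorem 1, $\|\beta(n)-\alpha^*\|$ obeys the same bound, so $E(n)=O(\sqrt{n\log\log n})$. The stated rates follow from (9) and the differentiability of $\mathcal U_j$ and $\mathcal V_a$ at $\alpha^*$. $\square$
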